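\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{rem}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\def\boxi{\hfill$\Box$\medskip}
\def\f{\mathrm{fun}}
\def\ca{\mathrm{cat}}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\osc{\operatorname{osc}}
\def\supp{\operatorname{supp}}

\title{Minimax uniform rates and exact variable selection with data-driven weights in nonparametric regression with functional and categorical covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selk (2022) states a uniform convergence rate for a kernel estimator with several functional and categorical covariates. It concerns deterministic weights from a restricted range and requires an entropy condition. Here a sharper bound is proved for all weights simultaneously, and the entropy condition is removed by evaluating the estimator on a grid. The main result is an oracle inequality in the uniform norm for a new data-driven choice of the weights. Under a bounded dependence condition, the resulting estimator does as well as the minimax estimator based on $n/\log(np)$ observations, where $p$ is the number of covariates. For homogeneous designs it attains the minimax rate itself. The relevant covariates, their smoothness and their small ball probabilities need not be known. A penalised version gives weight exactly zero to all noise variables and to no others.
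\end{abstract}

\section{Introduction}

The subject of this paper is the uniform estimation of $m(x)=E[Y|X=x]$ when $X=(X_1,\ldots,X_p)$ consists of curves and categorical variables, only some of which matter. Selk and Gertheiss (2022) adapted the estimator of Nadaraya (1964) and Watson (1964) to this situation by attaching a weight $\omega_j$, an inverse bandwidth, to each covariate. In product form the estimator is
\begin{equation}\label{nw}
\hat m_\omega(x)=\frac{\sum_{i=1}^nY_iK_\omega(X_i,x)}{\sum_{i=1}^nK_\omega(X_i,x)},\qquad
K_\omega(x',x)=\prod_{j=1}^pK_j(\omega_jd_j(x'_j,x_j)),
\end{equation}
with $K_j(u)=k_j^{-u}$, $k_j>1$, for categorical covariates. For deterministic weights and a regression function of H\"older order $\beta$, Theorem 3.1 of Selk (2022) states that its uniform error is of order
\begin{equation}\label{selk}
\max_{j\in\bar J_\f}\omega_j^{-\beta}+\max_{j\in\bar J_\ca}k_j^{-\omega_j}+\sqrt{\frac{\log n}{n\tilde\phi}}.
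\end{equation}
Here $\bar J_\f$ and $\bar J_\ca$ index the relevant covariates, and $\tilde\phi$ is built from small ball probabilities at the largest and the smallest weights. The assumptions, labelled (A0)--(A7) there, include $\tilde\phi n^{1/3}/\log n\to\infty$ in (A5) and a Kolmogorov entropy of order $\log n$ at radius $(\log n)/n$ in (A7). The first excludes the rate-optimal weights when $\beta\le1$ and $\tilde\phi$ has the usual polynomial form. The second excludes infinite-dimensional sets such as balls of Lipschitz curves. Variable selection is treated for noise variables that are independent of the response and the relevant covariates, which is (A1).

The present paper sharpens \eqref{selk}, removes both restrictions, and extends the result to weights chosen from the data. The new selection rule satisfies an oracle inequality in the uniform norm, and it adapts to the set of relevant covariates and to a separate smoothness in each of them. Independence is not required, $p$ may grow with $n$, and lower bounds show that the rates are optimal. Two changes are made to the method: the argument of \eqref{nw} is rounded to a grid, and cross-validation is replaced. Examples justify both. Without rounding, \eqref{selk} needs a condition that is used in its proof but is not implied by (A0)--(A7). Cross-validated weights can miss the optimal uniform rate by a power of $n$.

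For a single functional covariate, uniform rates go back to Ferraty et al.\ (2010), whose bound involves the entropy at radius $(\log n)/n$; see also Bouzebda and Nemouchi (2020). Uniformity in the bandwidth was established for Euclidean covariates by Einmahl and Mason (2005). Schafgans and Zinde-Walsh (2026) develop pointwise limit theory on products of metric spaces, based on the probabilities of boxes. Minimax results on metric spaces, for integrated and pointwise loss, are due to Kpotufe (2011) and Meister (2016). The Euclidean uniform rate is that of Stone (1982).

Cross-validated bandwidths in the presence of irrelevant covariates were analysed by Hall et al.\ (2007) and Conn and Li (2019), for quadratic loss. Im (2026) obtains consistent selection and uniform rates on a fixed product of spheres, given bandwidths of the correct order. Chagny and Roche (2016) adapt pointwise with one functional covariate. The form of the rule below, an estimated bias plus a bound on the stochastic error, is taken from Goldenshluger and Lepski (2011); Lepski (2013) treats the uniform norm in density estimation. Their comparison of two anisotropic bandwidths rests on the commutativity of convolution. The smoothing operators behind \eqref{nw} do not commute in general. The new idea here is to compare local oscillations instead, and to use that smoothing in a wrong direction strictly contracts them. No oracle inequality in the uniform norm seems to be available for several functional covariates.

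Section \ref{model} describes the estimator, the selection rule and the assumptions. The results are stated in Section \ref{asymp} and illustrated in Section \ref{ex}. All proofs are in Section \ref{proofs}, and Section \ref{outlook} lists what remains open.

\section{Model}\label{model}

The data $(X_i,Y_i)$, $i=1,\ldots,n$, $n\ge3$, are independent copies of $(X,Y)$. The $j$th covariate takes values in a separable semi-metric space $(\mathcal F_j,d_j)$, so the triangle inequality holds but distinct points may have distance zero. The indices are split into $J_\f$ and $J_\ca$. For $j\in J_\ca$ the space is finite and distinct levels have distance at least one. A fixed version of $m$ is to be estimated on a measurable set $\cS=\cS_1\times\cdots\times\cS_p$, where $\cS_j=\mathcal F_j$ for $j\in J_\ca$. Weights lie in $[0,\infty]$, with $0\cdot\infty=0$ and $K_j(\infty)=0$. In the classification case, $Y\in\{1,\ldots,G\}$, the response is replaced by $I\{Y=g\}$ and $m$ by the posterior probability $P_g$; see Remark \ref{variants}.

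For each $j$ fix a grid $Z_j\subset\cS_j$ of at most $M$ points, with $Z_j=\cS_j$ for $j\in J_\ca$. Let $\pi_j$ map a point of $\cS_j$ to a nearest grid point, leaving grid points fixed. Let $r_j=\sup_{x_j\in\cS_j}d_j(x_j,\pi_jx_j)$ be the mesh. With $Z=Z_1\times\cdots\times Z_p$ and $\pi=(\pi_1,\ldots,\pi_p)$, the rounded estimator is
\[\check m_\omega(x)=\hat m_\omega(\pi x).\]
The grid is called \emph{standard} if $M=n$ and each $r_j$ is at most twice the infimum of the meshes of all grids with at most $n$ points. A standard grid always exists and depends neither on the weights nor on the distribution of the data. Nets have been used in metric space regression before, for example by Kpotufe (2009).

The following notation is used.
\begin{itemize}
\item $\|g\|=\sup_{\cS}|g|$ and $\osc(g;\cT)=\sup_{\cT}g-\inf_{\cT}g$.
\item $\supp\omega=\{j:\omega_j>0\}$ has $|\omega|_0$ elements. Only weights with $|\omega|_0\le s$ are considered, for a given $1\le s\le p$. For fixed $p$ one can take $s=p$.
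\item $\phi_\omega=\inf_{x\in\cS}E[K_\omega(X,x)]$ and $m_\omega(x)=E[YK_\omega(X,x)]/E[K_\omega(X,x)]$.
\item $m$ depends only on the coordinates in $\bar J=\bar J_\f\cup\bar J_\ca$, where $1\le q=|\bar J|\le s$. The others are noise variables. Let $\Delta_j$ be the supremum of $|m(x)-m(x')|$ over $x,x'\in\cS$ that differ only in coordinate $j$, and let $\Delta=\min_{j\in\bar J}\Delta_j$.
\item For $0<\delta<1$ and the constants $\sigma,\tau,c_K$ from (B1) and (B2) below,
\[H_0=s\log(npM)+\log\frac{12}\delta,\qquad H=c_K^{2s}H_0,\qquad v(u)=6\sigma\sqrt{\frac Hu}+12\tau\frac Hu.\]
\end{itemize}
The letters $c,C$ stand for positive constants that do not depend on $n$, $p$ or the weights.

The weights are selected from the set $\Omega$ of all $\omega$ with $|\omega|_0\le s$ such that $\omega_j\in\{0\}\cup\{2^k:k=-n,\ldots,n\}$ for $j\in J_\f$ and $\omega_j\in\{0,\infty\}$ for $j\in J_\ca$. Put
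\[\hat N_\omega=\min_{z\in Z}\sum_{i=1}^nK_\omega(X_i,z),\qquad \hat\Omega=\{\omega\in\Omega:\hat N_\omega\ge12H\},\qquad V_\omega=v(\hat N_\omega).\]
For two weight vectors $\eta,\omega$ and $z\in Z$ define the slice
\[\cT_{\eta,\omega}(z)=\{x\in\cS:\ \omega_jd_j(x_j,z_j)\le1\text{ if }\eta_j>\omega_j,\quad x_j=z_j\text{ if }\eta_j\le\omega_j\}.\]
It runs through the $\omega$-window around $z$ in those directions in which $\eta$ has the finer resolution. The difference
\[\hat D_{\eta,\omega}(z)=\osc\big(\check m_\eta;\cT_{\eta,\omega}(z)\big)-\osc\big(\check m_\omega;\cT_{\omega,\eta}(z)\big)\]
compares the variation that only $\eta$ can see with the variation that only $\omega$ can see. The criterion is
\[\Gamma(\omega)=\max_{\eta\in\hat\Omega}\max_{z\in Z}\big(\hat D_{\eta,\omega}(z)-2V_\eta\big)_++2V_\omega.\]
For a penalty $\lambda\ge0$, let $\hat\omega$ minimise $\Gamma(\omega)+\lambda|\omega|_0$ over $\hat\Omega$, with $\hat\omega=0$ if $\hat\Omega$ is empty.

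\subsubsection*{Assumptions:}
\begin{description}
\item[(B1)] For some $0<\sigma\le\tau$, $|m|\le\sigma$ and $E[|Y|^l|X]\le\frac{l!}2\sigma^2\tau^{l-2}$ for all integers $l\ge2$.
\item[(B2)] $0\le K_j\le K_j(0)=1$, and each $K_j$ is either (a) Lipschitz and positive on $[0,1]$ and zero elsewhere, or (b) nonincreasing and left-continuous with limit zero. The constant $c_K\ge1$ bounds $(1+\mathrm{Lip}(K_j))/\min_{[0,1]}K_j$ for every $K_j$ that is not of type (b). It equals one if there is no such kernel.
\item[(B3)] $X\in\cS$ almost surely, and the kernels of the functional covariates are of type (a).
\item[(B4)] $|m(x)-m(x')|\le\rho(x,x'):=\max_{j\in\bar J}L_jd_j(x_j,x_j')^{\beta_j}$ for some $L_j,\beta_j>0$.
\item[(B5)] There are $\gamma\ge1$ and a product probability measure $\mu=\bigotimes_{j\in\bar J}\mu_j$ such that $\gamma^{-1}\mu\le P(X_{\bar J}\in\cdot\,|X_A)\le\gamma\mu$ almost surely, for every set $A$ of at most $s$ noise indices.
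\end{description}

\begin{rem}\rm
The kernels of Selk (2022) are of type (a) for functional and of type (b) for categorical covariates. Type (b) includes the kernel $e^{-u}$ used in the simulations there. Assumption (B5) allows the noise variables to depend on the relevant ones, and to depend on each other in any way. No density is assumed to be continuous.

If $X\in\cS$, then (B5) holds in the setting of Remark 2.2 and Corollary 3.1 of that paper. There (A0) and (A1) hold, and the small ball probabilities of the relevant curves have order $h$ individually and $h^{|\bar J_\f|}$ jointly. The joint law of these curves and the product of their marginals are then comparable on balls, and so on all Borel sets by Vitali's covering lemma.
\end{rem}

\section{Asymptotic results}\label{asymp}

The first theorem is the counterpart of \eqref{selk}. It holds for every sample size and for all weights at once, so the weights may depend on the data.

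\begin{theo}\label{uniform}
Assume (B1) and (B2). With probability at least $1-\delta$, statements (i) and (ii) hold simultaneously for all $\omega\in[0,\infty]^p$ with $|\omega|_0\le s$.
\begin{itemize}
\item[(i)] If $n\phi_\omega\ge24H$, then
\[\|\check m_\omega-m\|\le\|m_\omega\circ\pi-m\|+v(n\phi_\omega/2).\]
\item[(ii)] Let all $r_j$ be finite. The same statement holds for $\hat m_\omega$, with bias term $\|m_\omega-m\|$, if $H$ is replaced throughout by $C(H+n\theta)$. Here $C$ depends only on $s$ and $c_K$, and
\[\theta=\max_j\max_{z_j\in Z_j}\sup_hP\big(h-r_j<d_j(X_j,z_j)\le h+r_j\big).\]
If all kernels are $L$-Lipschitz on $[0,\infty)$, one may use $\theta=\min\{1,L\sum_j\omega_jr_j\}$ instead.
\end{itemize}
Now let $p$ be fixed, the grid standard and the functional kernels of type (a). Assume (B4) and $P(X_{J_\ca}=x_{J_\ca}|X_{J_\f})\ge c$ for all levels $x_{J_\ca}$. Then, with probability at least $1-1/n$,
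\begin{equation}\label{rate}
\|\check m_\omega-m\|\le C\Big(\max_{j\in\bar J_\f}\omega_j^{-\beta_j}+\max_{j\in\bar J_\ca}k_j^{-\omega_j}+\sqrt{\frac{\log n}{n\phi_\omega}}\Big)
\quad\text{for all $\omega$ with }n\phi_\omega\ge C\log n.
\end{equation}
The same bound holds for $\hat m_\omega$ if some grid has $\log M=O(\log n)$ and $\theta=O((\log n)/n)$.
\end{theo}

By Remark 2.4 of Selk (2022), $\phi_\omega\ge c\tilde\phi$ in the setting of that paper, so \eqref{rate} is never of larger order than \eqref{selk}. It can be much smaller. For two independent relevant curves with small ball probabilities of order $h$ and $\omega_1\ge\omega_2\ge1$, one has $\phi_\omega/\tilde\phi\asymp(\omega_1/\omega_2)^3$. The admissible range grows from $\tilde\phi\gg n^{-1/3}\log n$ to $\phi_\omega\ge C(\log n)/n$, and no entropy condition is needed for $\check m_\omega$. The conditions for the unrounded $\hat m_\omega$ follow from (A7) if the distribution functions of $d_j(X_j,x_j)$, $j\in J_\f$, are uniformly Lipschitz. Proposition \ref{counter} shows that some condition of this kind is needed.

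\begin{rem}\rm
Suppose that, instead of (B1), only $E[|Y|^l|X]\le\sigma^l$ is known for one $l>2$. Put $\tau=\sigma(n/\delta)^{1/l}$. The responses $Y_iI\{|Y_i|\le\tau\}$ satisfy the moment bound in (B1) and agree with all $Y_i$ with probability at least $1-\delta$. Truncation changes $m_\omega$ by at most $\sigma^l\tau^{1-l}\le\tau/n$. Hence (i) and (ii) hold with probability $1-2\delta$ after adding $\tau/n$. With $l=3$ and $\delta$ fixed, the order \eqref{rate} is retained for $n\phi_\omega\ge n^{2/3}\log n$, which covers the whole range of (A5).
\end{rem}

The performance of $\hat\omega$ is compared with that of any deterministic $\eta\in\Omega$ through
\[R(\eta)=b(\eta)+v(n\phi_\eta/2),\qquad b(\eta)=\sup\big\{|m(x)-m(x')|:x,x'\in\cS,\ \max_j\eta_jd_j(x_j,x'_j)\le6\big\}.\]
The dependence between the covariates enters through a coefficient of the type introduced by Dobrushin (1956). Given $\eta,\omega\in\Omega$, let $U=\{j:\eta_j>\omega_j\}$ and
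\[P_{\omega,x}(B)=\frac{E[I\{X_U\in B\}K_\omega(X,x)]}{E[K_\omega(X,x)]},\qquad
\kappa(\eta)=1-\sup|P_{\omega,x}(B)-P_{\omega,x'}(B)|.\]
The supremum is over $\omega\in\Omega$, measurable $B$, and $x,x'\in\cS$ with positive denominators, $x_U=x'_U$ and $\max_j\eta_jd_j(x_j,x_j')\le10$. Independent covariates have $\kappa(\eta)=1$. The next theorem is the main result. It assumes nothing about smoothness, entropy or the form of the small ball probabilities.

\begin{theo}\label{oracle}
Assume (B1)--(B3) and let the grid be standard. With probability at least $1-\delta$, the following holds for every $\eta\in\Omega$ with $n\phi_\eta\ge24H$ and $\kappa(\eta)>0$.
\begin{itemize}
\item[(i)] $\displaystyle\|\check m_{\hat\omega}-m\|\le\frac{12R(\eta)+\frac32\lambda|\eta|_0}{\kappa(\eta)}$.
\item[(ii)] If $\supp\eta=\bar J$ and $4R(\eta)<\lambda\le\kappa(\eta)\Delta/(9q)$, then
\[\supp\hat\omega=\bar J\qquad\text{and}\qquad\|\check m_{\hat\omega}-m\|\le12R(\eta)/\kappa(\eta).\]
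\end{itemize}
Under (B5), $\kappa(\eta)\ge\gamma^{-2}$ whenever $\supp\eta\subset\bar J$.
\end{theo}

To turn this into a rate, define
\[\Phi(t)=\inf_{x\in\cS}P(\rho(X,x)\le t),\qquad T(u)=\inf\{t>0:ut^2\Phi(t)\ge1\}.\]
Both functions involve the relevant covariates only. In asymptotic statements $p$ may depend on $n$. The law of $X_{\bar J}$, the kernels of the relevant covariates, $s$, and the constants in (B1)--(B5) are fixed.

\begin{cor}\label{adaptive}
Assume (B1)--(B5), use a standard grid and $\delta=1/n$, and suppose that $t_n:=T(n/\log(np))\to0$. For all large $n$ the following statements hold with probability at least $1-1/n$.
\begin{itemize}
\item If $\lambda=0$, then $\|\check m_{\hat\omega}-m\|\le Ct_n$. Neither $C$ nor the required sample size depends on $m$.
\item If $\Delta>0$ is fixed, $\lambda\to0$ and $\lambda/t_n\to\infty$, the same bound holds. Moreover $\hat\omega_j=0$ for every noise variable and $\hat\omega_j>0$ for every relevant covariate.
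\end{itemize}
\end{cor}

The rule uses none of $\bar J$, $L_j$, $\beta_j$, $\Phi$ and $\gamma$. The last theorem shows that knowing them would gain at most the logarithm in the argument of $T$, and nothing for homogeneous designs.

\begin{theo}\label{lower}
Let $X\in\cS$ almost surely and $Y=m(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Let $\beta_j\le1$, and let $\mathcal H$ be the class of all $m$ with $|m|\le1$ that satisfy (B4). Let $\tilde m$ be any estimator.
\begin{itemize}
\item[(i)] For every design with $T(n)\le1$,
$\ \sup_{m\in\mathcal H}P\big(\|\tilde m-m\|\ge T(n)/4\big)\ge1/4$.
\item[(ii)] Suppose that, for some $c_0\ge1$, $\alpha>0$ and all small $t$,
\begin{equation}\label{hom}
\sup_{x\in\cS}P(\rho(X,x)\le t)\le c_0\min\{\Phi(c_0t),t^\alpha\}.
\end{equation}
Suppose that the covariates contain $\ell\ge1$ disjoint groups with the same spaces, sets $\cS_j$ and law as $X_{\bar J}$. Let $\mathcal H_\ell$ be the union of the corresponding $\ell$ classes. If $t_n^*:=T(n/\log(n\ell))\to0$, then for large $n$
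\[\sup_{m\in\mathcal H_\ell}P\big(\|\tilde m-m\|\ge ct_n^*\big)\ge1/2.\]
\end{itemize}
\end{theo}

Since $T(u/C)\le\sqrt C\,T(u)$ for $C\ge1$, one has $t_n\asymp t_n^*$ whenever $\log(np)\asymp\log(n\ell)$. This covers polynomially growing $p$ with $\ell=1$, and arbitrary $p$ with $\ell\ge p^c$.

\begin{rem}\label{variants}\rm
In the classification case take $\sigma=\tau=1$, replace $\delta$ by $\delta/G$ in $H_0$, and let $\Gamma$, $b$ and $\Delta_j$ be maxima over the $G$ classes. The upper bounds then hold for all $P_g$ simultaneously, with the same proofs. Theorem \ref{lower} carries over to two classes with $P_1=1/2+m/4$, with the error bounds divided by four. Indeed, the Kullback--Leibler divergence of the Bernoulli law with parameter $1/2+a/4$ from that with parameter $1/2$ is at most $a^2/4$.
\end{rem}

\section{Performance in examples}\label{ex}

The results are illustrated by exact calculations; no simulations are reported.

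First assume (B3) and (B5), and let all levels of the relevant categorical covariates have positive probability. Suppose that $P(d_j(X_j,x_j)\le h)\asymp h^{a_j}$ for small $h$, uniformly on $\cS_j$, with $a_j>0$ for $j\in\bar J_\f\ne\emptyset$. Then \eqref{hom} holds, and the data-driven estimator has the uniform rate
\[\Big(\frac{\log(np)}n\Big)^{1/(2+\sum_{j\in\bar J_\f}a_j/\beta_j)}.\]
For $a_j=1$, $\beta_j=\beta$, $q_\f=|\bar J_\f|$ and fixed $p$, this is $((\log n)/n)^{\beta/(2\beta+q_\f)}$. Under (A5), the bound \eqref{selk} cannot fall below $n^{-\beta/(3q_\f)}$. Note also that $\log p$ enters multiplicatively, whereas for quadratic loss it contributes an additive term (Yang and Tokdar, 2015).

Next let $p$ be fixed, with one relevant covariate. Suppose that $-\log\inf_xP(d(X,x)\le h)$ and the entropy at radius $h$ both have order $1/h$, as the entropy of a ball of Lipschitz curves does. Then (A7) fails. The expression $h^\beta+\{\psi((\log n)/n)/(n\phi(h))\}^{1/2}$ of Ferraty et al.\ (2010), with entropy $\psi$ and small ball probability $\phi$, is at best of order $(\log\log n)^{-\beta}$. Corollary \ref{adaptive} gives $(\log n)^{-\beta}$, which is optimal by Theorem \ref{lower} (i).

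Some restriction on the dependence is unavoidable. Take two binary covariates with uniform marginals and $P(X_1\ne X_2)=\epsilon\in[1/n,1/2]$, and standard normal errors. Let $m(x)$ be either $\vartheta x_1$ or $\vartheta x_2$, where $\vartheta=(n\epsilon)^{-1/2}$. The oracle weights have $\kappa=2\epsilon$ and $R=O(\sqrt{(\log n)/n})$ for $\delta=1/n$. The two sample distributions have Kullback--Leibler divergence $1/2$. By Pinsker's inequality, every estimator has error at least $\vartheta/2$ with probability at least $1/4$ under one of them. So a loss of order $\kappa^{-1/2}$ is necessary, up to a logarithm.

The two remaining examples explain why the method was changed.

\begin{prop}\label{counter}
There are a compact set $\cS\subset L^2[0,1]$ with covering numbers $O(1/h)$ and a random element $X$ of $\cS$ with $P(d(X,x)\le h)\asymp h$, uniformly in $x\in\cS$ and $0<h\le1$, for which the following holds. Let $m$ be Lipschitz, let $Y-m(X)$ be an independent random sign, and let $K$ be of type (a). If the weights $\omega$ are powers of two with $\omega\to\infty$ and $n/\omega\to\infty$, then
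\[\|\hat m_\omega-m\|\ge K(1)/3-o_P(1).\]
\end{prop}

With $K(u)=1-u/2$ on $[0,1]$, $\beta=1$ and $\omega\asymp n^{1/4}$, all of (A0)--(A7) hold in this example. Theorem 3.1 of Selk (2022) therefore needs a further assumption. The proof of Lemma 5.1 there bounds the probability of a thin shell by an increment of the small ball function. This does not follow from two-sided bounds on the probabilities of balls. The quantity $\theta$ in Theorem \ref{uniform} (ii) supplies the missing control.

\begin{prop}\label{cv}
Let $X$ be uniform on $\cS=[0,1]$, regarded as a set of constant curves. Let $m(x)=x$, let the errors be independent standard normal, and let $K$ be of type (a). Let $Q(\omega)$ be the mean squared leave-one-out prediction error of \eqref{nw}. If $\tilde\omega\in[0,\sqrt n]$ satisfies $Q(\tilde\omega)\le Q(n^{1/4})$, as a minimiser does, then
\[|\hat m_{\tilde\omega}(0)-m(0)|^{-1}=O_P(n^{1/4}).\]
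\end{prop}

The cause is the classical boundary effect (Rice, 1984). The uniform rate $n^{-1/3}\sqrt{\log n}$ that Corollary 3.1 of Selk (2022) gives for cross-validated weights thus fails here. The weights $\hat\omega$ achieve $((\log n)/n)^{1/3}$.

\section{Proofs}\label{proofs}

{\bf Proof of Theorem \ref{uniform}:}
Work on the event of Lemma \ref{boxes} below. If $n\phi_\omega\ge24H$, Lemma \ref{kernels} gives $|\hat m_\omega(z)-m_\omega(z)|\le v(n\phi_\omega/2)$ for all $z\in Z$. This proves (i).

For (ii), let $x\in\cS$ and $z=\pi x$. A box with centre $x$ and radii $h_j$ lies between the boxes with centre $z$ and radii $h_j-r_j$ and $h_j+r_j$. The probabilities of these two boxes differ by at most $s\theta$. The sandwich argument at the end of the proof of Lemma \ref{boxes} therefore extends \eqref{box} to all centres in $\cS$, with $H_0$ replaced by $2H_0+sn\theta$. Lemma \ref{kernels} uses only \eqref{box}, so it holds at every $x\in\cS$ with $C(H+n\theta)$ in place of $H$.

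For Lipschitz kernels, $|K_\omega(\cdot,x)-K_\omega(\cdot,z)|\le\theta$. Applying \eqref{box} to the whole space gives $\sum_i|Y_i|\le2n\sigma+10\tau H$. Passing from $z$ to $x$ thus changes $N$ and $\hat N$ in Lemma \ref{kernels} by at most $n\theta$, and $F$ and $\hat F$ by at most $\theta(2n\sigma+10\tau H)$. So \eqref{dev} holds at $x$ with $C(H+n\theta)$ in place of $H$, and the conclusion is the same.

For \eqref{rate}, take $s=p$ and $\delta=1/n$, so that $H=O(\log n)$. Let $K^\f_\omega$ be the product of the functional factors of $K_\omega$. Where it is positive, $d_j(X_j,x_j)\le1/\omega_j$ for $j\in J_\f$. If $X_j\ne x_j$ for a categorical $j$, then $K_\omega\le k_j^{-\omega_j}K^\f_\omega$. Also $E[K_\omega(X,x)]\ge cE[K^\f_\omega(X,x)]$. By (B4), $\|m_\omega-m\|$ is therefore bounded by a multiple of the first two terms in \eqref{rate}. By Lemma \ref{mesh}, $\|m\circ\pi-m\|\le\max_{j\in\bar J_\f}L_j(4/\omega_j)^{\beta_j}$. Parts (i) and (ii) now give both assertions.
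\boxi

A \emph{box} with centre $z$ is a set $B=\{x:d_j(x_j,z_j)\le h_j\text{ for all }j\}$, where $h_j=\infty$ for all but at most $s$ indices. Write $P(B)=P(X\in B)$.

\begin{lemma}\label{boxes}
Under (B1), with probability at least $1-\delta$, every box with centre in $Z$ satisfies
\begin{equation}\label{box}
\Big|\sum_{i=1}^n\xi_iI_B(X_i)-nE[\xi I_B(X)]\Big|\le\sigma\sqrt{2H_0nP(B)}+4\tau H_0
\end{equation}
for $\xi=Y_+$ and $\xi=Y_-$, and also for $\xi=1$ with $\sigma,\tau$ replaced by one.
\end{lemma}
{\bf Proof of Lemma \ref{boxes}:}
Fix $s$ indices and the corresponding coordinates of the centre. There are at most $(pM)^s$ choices. For one such index let $D=d_j(X_j,z_j)$. Put $a_0=-\infty$, $a_n=\infty$ and $a_k=\inf\{a:P(D\le a)\ge k/n\}$ for $0<k<n$. Every event $\{D\le h\}$ lies between $\{D\le a_k\}$ and $\{D<a_{k+1}\}$ for some $0\le k<n$, and the probabilities of these two events differ by at most $1/n$. Taking intersections, every box satisfies $B^-\subset B\subset B^+$ with $P(B^+\setminus B^-)\le s/n$. The sets $B^\pm$ come from a deterministic family of at most $2(npM)^s$ sets.

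Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states the following. If independent variables $W_i$ satisfy $\sum_iE|W_i|^l\le\frac{l!}2w\tau^{l-2}$ for all $l\ge2$, then $|\sum_i(W_i-EW_i)|\le\sqrt{2wy}+\tau y$ with probability at least $1-2e^{-y}$. Apply it to each set $B'$ of the family and each of the three variables $\xi$, with $w=n\sigma^2P(B')$ and $y=H_0$. The total failure probability is at most $12(npM)^se^{-H_0}=\delta$.

Outside this event, use $\xi\ge0$ and $E[\xi|X]\le\sigma$ to compare $B$ with $B^+$ and $B^-$. The left side of \eqref{box} is at most
\[\sigma\sqrt{2H_0(nP(B)+s)}+\tau H_0+\sigma s.\]
Since $s\le H_0$ and $\sigma\le\tau$, the lemma follows.
\boxi

\begin{lemma}\label{kernels}
Assume (B1) and (B2). On the event of Lemma \ref{boxes}, let $|\omega|_0\le s$ and $z\in Z$, and put $\hat N=\sum_iK_\omega(X_i,z)$ and $N=nE[K_\omega(X,z)]$. If $N\ge24H$, then $\hat N\ge N/2$. If $\hat N\ge12H$, then $N>0$ and $|\hat m_\omega(z)-m_\omega(z)|\le v(\hat N)$.
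\end{lemma}
{\bf Proof of Lemma \ref{kernels}:}
Each kernel has the form $K_j(u)=\nu_j([u,\infty))$ for a signed measure $\nu_j$ on $[0,\infty)$ with $|\nu_j|([u,\infty))\le c_KK_j(u)$. For type (b), $\nu_j$ is a probability measure. For type (a), it has density $-K_j'$ on $[0,1]$ and an atom of size $K_j(1)$ at one. Multiplying over $\supp\omega$ gives $K_\omega(\cdot,z)=\int I_B\,d\nu(B)$, a mixture of boxes with centre $z$. The measure $|\nu|$ has mass at most $c_K^s$, and $\int I_B\,d|\nu|\le c_K^sK_\omega(\cdot,z)$. By the Cauchy--Schwarz inequality, $\int\sqrt{nP(B)}\,d|\nu|\le c_K^s\sqrt N$.

Put $\hat F=\sum_iY_iK_\omega(X_i,z)$ and $F=nE[YK_\omega(X,z)]$. Integrating \eqref{box} gives
\begin{equation}\label{dev}
|\hat N-N|\le\sqrt{2HN}+4H,\qquad|\hat F-F|\le2\sigma\sqrt{2HN}+8\tau H.
\end{equation}
In particular $|\hat N-N|\le N/4+6H$. This proves the first assertion, and shows that $\hat N\ge12H$ implies $0<N\le2\hat N$. Finally,
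\[\hat m_\omega(z)-m_\omega(z)=\frac{\hat F-F-m_\omega(z)(\hat N-N)}{\hat N}\]
and $|m_\omega(z)|\le\sigma$. The absolute value is thus at most $(3\sigma\sqrt{4H\hat N}+12\tau H)/\hat N=v(\hat N)$.
\boxi

\begin{lemma}\label{mesh}
Let the grid be standard and the functional kernels of type (a). If $n\phi_\omega\ge1$, then $\omega_jr_j\le4$ for all $j$.
\end{lemma}
{\bf Proof of Lemma \ref{mesh}:}
Only $j\in J_\f$ with $\omega_j>0$ needs attention. Every closed ball of radius $1/\omega_j$ with centre in $\cS_j$ has probability at least $\phi_\omega\ge1/n$. A subset of $\cS_j$ whose points are more than $2/\omega_j$ apart therefore has at most $n$ elements. A maximal such subset has mesh at most $2/\omega_j$.
\boxi

\noindent{\bf Proof of Theorem \ref{oracle}:}
Work again on the event of Lemma \ref{boxes}. Fix $\eta$ as in the theorem and write $b,R,\kappa$ for $b(\eta),R(\eta),\kappa(\eta)$. By Lemma \ref{kernels}, $\eta\in\hat\Omega$ and $b+V_\eta\le R$. The same lemma shows that every $\omega\in\hat\Omega$ satisfies $\|\check m_\omega-m_\omega\circ\pi\|\le V_\omega$.

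Define $D_{\eta,\omega}(z)$ like $\hat D_{\eta,\omega}(z)$, with $m_\eta\circ\pi$ and $m_\omega\circ\pi$ in place of the estimators. Then
\[|\hat D_{\eta,\omega}(z)-D_{\eta,\omega}(z)|\le2V_\eta+2V_\omega,\qquad D_{\omega,\eta}(z)=-D_{\eta,\omega}(z).\]
Put $a=\osc(m;\cT_{\eta,\omega}(z))$. Lemma \ref{contract} below gives $D_{\eta,\omega}(z)\ge\kappa a-4b$. This inequality is used twice.

First, for all $\omega\in\hat\Omega$ and $z\in Z$,
\[\hat D_{\omega,\eta}(z)-2V_\omega\le-D_{\eta,\omega}(z)+2V_\eta\le4b+2V_\eta.\]
Hence $\Gamma(\eta)\le4R$, and by the definition of $\hat\omega$,
\begin{equation}\label{min}
\Gamma(\hat\omega)+\lambda|\hat\omega|_0\le4R+\lambda|\eta|_0.
\end{equation}
Second, for all $\omega\in\hat\Omega$ and $z\in Z$,
\[\kappa a\le\hat D_{\eta,\omega}(z)+2V_\eta+2V_\omega+4b\le\Gamma(\omega)+4R.\]
Now let $x\in\cS$ and $z=\pi x$. Lemma \ref{mesh} gives $|m(z)-m(x)|\le b$, and Lemma \ref{contract} gives $|m_\omega(z)-m(z)|\le a+b$. Thus $|\check m_\omega(x)-m(x)|\le V_\omega+a+2b$. Since $V_\omega\le\Gamma(\omega)/2$ and $\kappa\le1$,
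\begin{equation}\label{cert}
\|\check m_\omega-m\|\le\kappa^{-1}\big(\tfrac32\Gamma(\omega)+6R\big)\qquad\text{for all }\omega\in\hat\Omega.
\end{equation}
Together with \eqref{min} this proves (i).

Under the conditions of (ii), part (i) yields
\[\|\check m_{\hat\omega}-m\|<\kappa^{-1}\lambda(3+\tfrac32q)\le\Delta/2.\]
If $\hat\omega_j=0$, the estimator does not depend on $x_j$, so its error is at least $\Delta_j/2$. Therefore $\bar J\subset\supp\hat\omega$. Now \eqref{min} reads $\Gamma(\hat\omega)+\lambda(|\hat\omega|_0-q)\le4R<\lambda$, with both terms on the left nonnegative. This forces $|\hat\omega|_0=q$ and $\Gamma(\hat\omega)\le4R$, and \eqref{cert} completes the proof of (ii). The last assertion is Lemma \ref{overlap}.
\boxi

\begin{lemma}\label{contract}
Assume (B1)--(B3) and let the grid be standard. Let $\eta,\omega\in\Omega$ with $n\phi_\eta\ge1$ and $E[K_\omega(X,z')]>0$ for all $z'\in Z$. For $z\in Z$ and $a=\osc(m;\cT_{\eta,\omega}(z))$,
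\[D_{\eta,\omega}(z)\ge\kappa(\eta)a-4b(\eta),\qquad|m_\omega(z)-m(z)|\le a+b(\eta).\]
\end{lemma}
{\bf Proof of Lemma \ref{contract}:}
Write $b=b(\eta)$ and $U=\{j:\eta_j>\omega_j\}$. For weights in $\Omega$, $K_\omega(y,x)>0$ implies $\omega_jd_j(y_j,x_j)\le1$ for all $j$. By Lemma \ref{mesh}, $\eta_jr_j\le4$.

For any $x\in\cS$, $m_\eta(\pi x)$ is an average of values $m(y)$ with $y\in\cS$ and $\eta_jd_j(y_j,x_j)\le5$ for all $j$. Hence $\|m_\eta\circ\pi-m\|\le b$, and
\begin{equation}\label{keep}
\osc\big(m_\eta\circ\pi;\cT_{\eta,\omega}(z)\big)\ge a-2b.
\end{equation}

Next let $x\in\cT_{\omega,\eta}(z)$, so that $(\pi x)_U=x_U=z_U$. Let $y\in\cS$ with $K_\omega(y,\pi x)>0$. For $j\in U$ one has $\omega_jd_j(y_j,z_j)\le1$, so the point $(y_U,z_{U^c})$ belongs to $\cT_{\eta,\omega}(z)$. For $j\notin U$ one has $\eta_j\le\omega_j$, and therefore
\[\eta_jd_j(y_j,z_j)\le\eta_jd_j(y_j,\pi_jx_j)+\eta_jr_j+\eta_jd_j(x_j,z_j)\le1+4+1=6.\]
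With $g(y_U)=m(y_U,z_{U^c})$ it follows that $|m(y)-g(y_U)|\le b$. Averaging over $y$ gives
\begin{equation}\label{avg}
\Big|m_\omega(\pi x)-\int g\,dP_{\omega,\pi x}\Big|\le b.
\end{equation}
All the measures $P_{\omega,\pi x}$, $x\in\cT_{\omega,\eta}(z)$, are carried by the projection of $\cT_{\eta,\omega}(z)$ on the coordinates in $U$. On this set $g$ has oscillation $a$.

For $x,x'\in\cT_{\omega,\eta}(z)$, the points $\pi x$ and $\pi x'$ agree on $U$ and satisfy $\eta_jd_j(\pi_jx_j,\pi_jx_j')\le10$ for all $j$. The two measures thus have total variation distance at most $1-\kappa(\eta)$, and the two integrals of $g$ differ by at most $(1-\kappa(\eta))a$. By \eqref{avg},
\[\osc\big(m_\omega\circ\pi;\cT_{\omega,\eta}(z)\big)\le(1-\kappa(\eta))a+2b.\]
Subtracting this from \eqref{keep} proves the first assertion. The second is \eqref{avg} at $x=z$, since $m(z)=g(z_U)$.
\boxi

\begin{lemma}\label{overlap}
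Under (B5), $\kappa(\eta)\ge\gamma^{-2}$ for all $\eta\in\Omega$ with $\supp\eta\subset\bar J$.
\end{lemma}
{\bf Proof of Lemma \ref{overlap}:}
Here $U\subset\bar J$. Let $K_U$ be the product of the factors of $K_\omega(\cdot,x)$ with index in $U$, and let $\mu_U=\bigotimes_{j\in U}\mu_j$. Condition on the noise variables in $\supp\omega$. Apply the lower bound in (B5) to the numerator of $P_{\omega,x}(B)$ and the upper bound to the denominator. The factors with index outside $U$ cancel, which leaves
\[P_{\omega,x}(B)\ge\gamma^{-2}\frac{\int_BK_U\,d\mu_U}{\int K_U\,d\mu_U}.\]
The right side is a measure of mass $\gamma^{-2}$ that depends on $x$ only through $x_U$. Two probability measures that both dominate it have total variation distance at most $1-\gamma^{-2}$.
\boxi

\noindent{\bf Proof of Corollary \ref{adaptive}:}
Here $H\asymp\log(np)$. Put $t=2t_n$, so that $n\Phi(t)\ge\log(np)/t^2$ and $t\ge n^{-1/2}$. For $j\in\bar J_\f$ let $\eta_j$ be the largest power of two not exceeding $(L_j/t)^{1/\beta_j}$. Let $\eta_j=\infty$ for $j\in\bar J_\ca$, and $\eta_j=0$ otherwise. For large $n$, $\eta\in\Omega$ and $t<\min_{j\in\bar J}L_j$.

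Then $\rho(x',x)\le t$ implies $\eta_jd_j(x_j',x_j)\le1$ for all $j$. Hence $n\phi_\eta\ge cn\Phi(t)\ge cH/t^2$, which eventually exceeds $24H$. Also $b(\eta)\le\max_j12^{\beta_j}t$. Therefore $R(\eta)\le Ct_n$ and $\kappa(\eta)\ge\gamma^{-2}$. The two assertions follow from parts (i) and (ii) of Theorem \ref{oracle}.
\boxi

\noindent{\bf Proof of Theorem \ref{lower}:}
The arguments are the standard ones of Tsybakov (2009, Chapter 2). Since $\beta_j\le1$, $\rho$ is a semi-metric. So $g_x=\vartheta(t-\rho(\cdot,x))_+$ belongs to $\mathcal H$ for $0<\vartheta,t\le1$. The Kullback--Leibler divergence of the sample under $g_x$ from the sample under $m=0$ is at most $\frac n2\vartheta^2t^2P(\rho(X,x)\le t)$.

For (i) take $\vartheta=1$ and $t=T(n)/2$. Then $nt^2\Phi(t)<1$, so the divergence is below $1/2$ for some $x\in\cS$. By Pinsker's inequality the total variation distance is at most $1/2$. Since $\|g_x\|=t$, the assertion follows.

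For (ii) put $u=n/\log(n\ell)$, $t=t_n^*/(4c_0)$ and $a=\alpha/(2+\alpha)$. Note that $u\ge(t_n^*)^{-2}\to\infty$. By \eqref{hom} and the definition of $T$,
\[\epsilon:=\sup_{x\in\cS}P(\rho(X,x)\le2t)\le4c_0\min\{u^{-1}(t_n^*)^{-2},(t_n^*)^\alpha\}\le4c_0u^{-a}.\]
Fewer than $1/\epsilon$ balls of radius $2t$ cannot cover $\cS$. There are thus $N=\lceil u^a/(4c_0)\rceil$ points of $\cS$ whose mutual $\rho$-distances exceed $2t$, and $N\ge2$ for large $n$. Form the $N$ functions $g_x$ in each of the $\ell$ groups. Any two of them have uniform distance at least $\vartheta t$. For different groups this holds because $\cS$ is a product set and $N\ge2$.

For large $n$, $\ell N\ge(n\ell)^{a/2}$. With $\vartheta^2=a/4$, each divergence is at most
\[\tfrac n2\vartheta^2t^2\epsilon\le\tfrac18\vartheta^2\log(n\ell)\le\tfrac1{16}\log(\ell N).\]
By Fano's inequality, the error is at least $\vartheta t/2$ with probability at least $15/16-\log2/\log(\ell N)$ under one of the hypotheses.
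\boxi

\noindent{\bf Proof of Proposition \ref{counter}:}
Let $(e_w)$ be an orthonormal basis of $L^2[0,1]$ indexed by the finite nonempty binary words. For $y\in\{0,1\}^{\mathbb N}$, with prefix $y|l$ of length $l$, put $u(y)=\sqrt{3/8}\sum_{l\ge1}2^{-l}e_{y|l}$. If $y$ and $y'$ first differ in place $k$, then $u(y)$ and $u(y')$ have distance $2^{-k}$.

Consider the countably many pairs $(k,F)$, where $k\ge1$ and $F$ is a finite set of words beginning with $0^{k-1}1$. Assign distinct integers $l(k,F)\ge k$ to them. Join the word $0^{l(k,F)}1$ by an edge to each word in $F$. No edge joins two prefixes of the same sequence. Let $A$ be a symmetric matrix with positive entries on the edges, zeros elsewhere, and Hilbert--Schmidt norm at most $1/2$.

Identify $y$ with $(I-A)^{1/2}u(y)$, and let $\cS$ be the set of these points. Let $X$ correspond to a sequence of fair coin tosses. Since $\langle u(y),Au(y)\rangle=0$, sequences that first differ in place $k$ satisfy
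\[d(y,y')^2=4^{-k}+2\langle u(y),Au(y')\rangle\in[4^{-k},\tfrac32\,4^{-k}].\]
This gives compactness, the small ball probabilities and the covering numbers. Moreover, $d(y,y')=2^{-k}$ exactly when no edge joins a prefix of $y$ to a prefix of $y'$.

Let $\omega=2^k$ and $y_F=0^{l(k,F)}100\ldots$ The window around $y_F$ contains all sequences beginning with $0^k$, and none whose first $1$ occurs before place $k$. Let $y'$ begin with $0^{k-1}1$. Both ends of every edge contain a $1$, and the end with more leading zeros determines the pair that created the edge. An edge between prefixes of $y_F$ and $y'$ must therefore come from $(k,F)$. So $y'$ lies outside the window if it has a prefix in $F$. Otherwise it has kernel value $K(1)$.

The signal contributes $O(1/\omega)$ to the error, so assume $m=0$. Let $N_0$ count the observations beginning with $0^k$. Let $N_+$ count those beginning with $0^{k-1}1$ that have $Y_i=1$. Take for $F$ the prefixes of length $L$ of the observations that begin with $0^{k-1}1$ and have $Y_i=-1$. With probability tending to one, $F$ is nonempty. For large $L$ the prefixes of all observations are distinct, so exactly these observations are excluded.

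As $L\to\infty$ with the sample fixed, $l(k,F)\to\infty$ and $y_F\to0^\infty$. The denominator of $\hat m_\omega(y_F)$ is at most $N_0+N_+$. The numerator tends to
\[K(1)N_++\sum_{i:\,X_i|k=0^k}Y_iK(\omega d(X_i,0^\infty)).\]
The last sum is $O_P(\sqrt{n/\omega})$. Since $N_0\sim n/\omega$ and $N_+\sim n/(2\omega)$ in probability, the assertion follows.
\boxi

\noindent{\bf Proof of Proposition \ref{cv}:}
Apply Chernoff's bound to $\lceil4\sqrt n\rceil$ equal subintervals. With probability tending to one, every window with $\omega\le\sqrt n$ contains between $cn/(1+\omega)$ and $Cn/(1+\omega)$ design points. Condition on such a design.

Let $W=W_\omega$ be the leave-one-out smoothing matrix. It has zero diagonal, row sums one and bounded column sums. Its operator norm is thus bounded, and its Frobenius norm satisfies $|W|_F^2\asymp1+\omega$. With $y=(I-W)(m(X_i))_{i\le n}$ and the error vector $\varepsilon$,
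\[nQ(\omega)-|\varepsilon|^2=|y|^2+2y^\top(I-W)\varepsilon+\varepsilon^\top(W^\top W-W-W^\top)\varepsilon.\]
The conditional mean is $E_\omega=|y|^2+|W|_F^2$. By the tail bounds for Gaussian linear and quadratic forms (Boucheron et al., 2013, Chapter 2), the deviation from $E_\omega$ is at most $C(\sqrt{E_\omega x}+x)$ with probability at least $1-4e^{-x}$.

The windows change at no more than $n^2$ values of $\omega$. In between, the entries of $W_\omega$ are $C$-Lipschitz in $\omega$. A set of $O(n^5)$ weights therefore approximates every $W_\omega$ within $n^{-3}$ in Frobenius norm. A union bound shows that, with probability tending to one,
\[\big|nQ(\omega)-|\varepsilon|^2-E_\omega\big|\le E_\omega/2+C\log n\qquad\text{for all }\omega\le\sqrt n.\]
Hence $c\tilde\omega\le E_{\tilde\omega}\le3E_{1/h}+C\log n$, where $h=n^{-1/4}$.

For $\omega=1/h$, all $|y_i|\le h$. The $O(nh)$ points within $h$ of the boundary thus contribute $O(nh^3)$ to $|y|^2$. For any other point, the numerator of $y_i$ is centred given $X_i$, with variance $O(nh^3)$, and the denominator is at least $cnh$. These points contribute $O_P(h)$ in total. So $E_{1/h}=O_P(n^{1/4})$ and $\tilde\omega=O_P(n^{1/4})$.

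Finally, $m_\omega(0)-m(0)\ge c/(1+\omega)$ for all $\omega$. Lemma \ref{kernels} with the grid $\{0\}$ gives $|\hat m_{\tilde\omega}(0)-m_{\tilde\omega}(0)|=O_P(n^{-3/8}\sqrt{\log n})=o_P(n^{-1/4})$. This proves the assertion.
\boxi

\section{Concluding remarks}\label{outlook}

The uniform bound of Selk (2022) has been sharpened, made uniform in the weights and, after rounding, freed from the entropy condition. It now comes with a data-driven rule that attains the optimal uniform rate and identifies the relevant covariates. Real-valued covariates are included, since the spaces $\mathcal F_j$ are arbitrary.

Some limitations remain. The rule needs the bound $s$ and, in the regression case, the bounds $\sigma$ and $\tau$. Exact selection also needs a penalty that tends to zero more slowly than the estimation rate. The criterion involves an exhaustive search and its constants are conservative, so it is not yet a practical substitute for cross-validation. The loss due to dependence lies between $\kappa^{-1/2}$ and $\kappa^{-1}$, up to a logarithm, and its exact order is open. So is the question of when the logarithmic gap between Corollary \ref{adaptive} and Theorem \ref{lower} (i) can be closed for inhomogeneous designs.

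\end{document}
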